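# On Regret in Hierarchical Reinforcement Learning: A Coupling Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling learns faster in a Markov decision process that is assembled from copies of a few small "subMDPs". Wen et al. [2020] quantified this gain with a Bayesian regret bound that allows a random horizon and an arbitrary planner. In this paper, we give a short, self-contained proof of their theorem. We run an imagined episode in the sampled model alongside each real episode, and count how often the two split apart. Until they split, both models have produced the same data, and the multinomial theorem shows that a split is then unlikely. The argument needs no Bellman error decomposition, no empirical model, no imported concentration inequality, and no correction for repeated visits within an episode. It gives the bound with constant 6, for every number of episodes.

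## 1 Introduction

A central intuition of hierarchical reinforcement learning is that a sub-problem which occurs many times should only have to be learned once. Wen et al. [2020] made this precise for posterior sampling for reinforcement learning (PSRL). If the environment consists of subMDPs with at most $M$ states that fall into $K$ equivalence classes, then $M\sqrt K$ replaces the number of states in the regret bound.

Their proof follows that of Osband et al. [2013], which is the simplest earlier route we know to a bound of this kind. It expands the regret into Bellman errors and bounds them through confidence sets around an empirical model, using two concentration inequalities. It then sums the widths of these sets. The widths depend on visit counts frozen at the start of an episode, so the sum needs a separate argument for revisits within an episode. With repeating subMDPs, such revisits are the typical case.

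**Contributions:** First, we prove the full theorem from one coupling and two lemmas of a few lines each. The main observation is that the real history, extended by an imagined episode, is distributed as a genuine record of interaction with the *sampled* model. This lets the analysis use up-to-date visit counts, although the algorithm updates only between episodes. Second, the proof gives an explicit bound without the additive term, linear in the worst-case episode length, that the original proof discards as being of lower order.

## 2 Problem formulation

We use the setting of Wen et al. [2020]. An MDP $\mathcal M=\langle\mathcal S,\mathcal A,P,r,s_e,s_0\rangle$ has finite state and action spaces, a terminal state $s_e$, and an initial state $s_0\ne s_e$. Action $a$ in a non-terminal state $s$ produces a reward in $[0,1]$ with law $r(\cdot|s,a)$ and, independently, a next state with law $P(\cdot|s,a)$.

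An episode consists of steps $h=1,\dots,\tau-1$, where $\tau$ is the time of arrival at $s_e$. For every policy and starting state, we assume $\tau\le\tau_{\max}$ almost surely and $\mathbb E[\tau]\le H$.

We write $V^\pi(s_0)$ for the expected total reward of a policy $\pi:\mathcal S\to\mathcal A$ in $\mathcal M$, and $V^*(s_0)$ for its maximum over policies. The MDP is drawn from a prior $\mathcal P^0$ over MDPs that satisfy these assumptions. An algorithm that plays $\pi^t$ in episode $t$ has

$$\mathrm{BayesRegret}(\mathtt{alg},T)=\sum_{t=1}^T\mathbb E\big[V^*(s_0)-V^{\pi^t}(s_0)\big].$$

## 3 Sub-problems and hierarchical priors

**Definition 1 (SubMDPs)** *Let $\{\mathcal S_i\}$ partition the non-terminal states. SubMDP $i$ has internal states $\mathcal S_i$, and its exit states $\mathcal E_i$ are the states outside $\mathcal S_i$ that can be reached from it in one step. Two subMDPs are equivalent if some bijection between their states maps internal states to internal states, maps exits to exits, and preserves the reward and transition laws at internal states.*

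A prior *exhibits hierarchical structure* with parameters $M$ and $K$ if its MDPs share the partition, exit sets, equivalence classes and bijections, with $K$ classes and $|\mathcal S_i\cup\mathcal E_i|\le M$ for all $i$. The prior is otherwise arbitrary, and may correlate different classes.

We have made two conventions explicit: the horizon bound holds from every state, and the bijections are known. Both come from Appendix A of Wen et al. [2020], which states the first before its equation (8) and uses the second to pool observations. Our Appendix B shows that the theorem is false without either.

## 4 Statistically Efficient Learning via Coupling

### 4.1 Posterior Sampling with a Planner

Let `plan` be any measurable map from MDPs to policies. Algorithm 1 is the method of Strens [2000] with this planner.

---

**Algorithm 1:** PSRL with a planner

**for** episode $t=1,\dots,T$ **do**

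1. draw $\mathcal M^t$ from the posterior given the earlier episodes;
2. play $\pi^t=\mathtt{plan}(\mathcal M^t)$ for one episode;
3. update the posterior by Bayes' rule.

---

### 4.2 Regret Bound

**Theorem 1 (Regret Bound)** *Suppose that $\mathcal P^0$ exhibits hierarchical structure with parameters $M$ and $K$, and let $\tilde\pi=\mathtt{plan}(\mathcal M)$. For every $T\ge1$,*

$$\mathrm{BayesRegret}(\mathtt{PSRL},T)\le \underbrace{\mathbb E\big[V^*(s_0)-V^{\tilde\pi}(s_0)\big]\,T}_{\text{planning}}+\underbrace{6H^{3/2}M\sqrt K\sqrt{|\mathcal A|T\log(|\mathcal A|K\tau_{\max}T)}}_{\text{learning}}.$$

This implies Theorem 1 of Wen et al. [2020], which has an unspecified constant and a further factor $H$ inside the logarithm.

The proof has three steps.

1. We couple episode $t$ with an imagined episode of $\pi^t$ in $\mathcal M^t$. The learning regret is at most $H$ times the expected number of episodes in which the two split.
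2. Before a split, the data gathered so far are, with high probability, plausible under both models. Two distributions under which the same $n$ observations are plausible must be close. Hence the $j$-th visit to a class of equivalent state-action pairs causes a split with probability $\tilde O(\sqrt{M/j})$.
3. There are at most $KM|\mathcal A|$ such classes and, in expectation, at most $HT$ visits. Summing over the visits gives the bound.

The complete proof is in Appendix A.

## 5 Summary of Results

| task | Osband et al. [2013], Wen et al. [2020] | this paper |
|---|---|---|
| compare values in two models | telescoping sum of Bellman errors | a split costs at most $H$ |
| show that the models are close | empirical rewards and transitions; Hoeffding's inequality and the $L_1$ inequality of Weissman et al. [2003], via Jaksch et al. [2010] | multinomial theorem and Cauchy–Schwarz |
| handle revisits within an episode | separate small and large counts, then compare frozen counts with running counts | not needed |
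| remove the resulting additive term | absorb it, or drop it for large $T$ | not needed |

Table 1: Comparison of the proofs. Both also use the posterior sampling identity, a union bound, and the estimate $\sum_{j\le n}j^{-1/2}\le2\sqrt n$.

The additive term appears in equation (13) of Wen et al. [2020]. Up to logarithms, it can be of order $H\tau_{\max}KM^{3/2}|\mathcal A|$. In Theorem 1, $\tau_{\max}$ enters only through the logarithm, for all $T$.

## 6 Related work

Theorem 1, up to its explicit form, and the separation of planning error from learning error are due to Wen et al. [2020]. That the true and sampled models have the same law given the history is the basis of Russo and Van Roy [2014] and Osband et al. [2013]. The final sum over visits is standard [Jaksch et al., 2010].

Our tools are classical. Maximal coupling is described in Levin and Peres [2017]. Our first step is a form of the simulation lemma [Kearns and Singh, 2002], close to the overlap argument of Lobel and Parr [2024]. Turning bounded rewards into coin tosses is a device of Agrawal and Goyal [2012], which we use only in the analysis. Lemma 1 is a union bound in the style of the method of types [Csiszár, 1998], and it does the job that confidence sets do in earlier proofs. Lemma 2 rests on the inequality of Le Cam [1973] between Hellinger affinity and total variation, which we reprove. Agarwal and Zhang [2022] also control model error through likelihood and Hellinger distance, for an optimistic variant of posterior sampling.

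Outdated counts are often handled by a doubling rule, either in the algorithm [Jaksch et al., 2010, Ouyang et al., 2017] or by stopping the analyzed trajectory [Zhou et al., 2026]. To our knowledge, the use of the imagined episode to make current counts valid for both models is new.

Sharper rates are known in other settings. Moradipari et al. [2023] give an information-theoretic analysis under additional assumptions, with a prior-dependent additive term. Goo and Hong [2026] prove that PSRL is minimax optimal to leading order under arbitrary priors, by adding a variance analysis to Bellman errors and confidence sets. Their results assume a fixed horizon and exact planning, and do not contain Theorem 1.

## 7 Concluding Remarks

We have proved the hierarchical regret bound by counting the episodes in which the real and imagined trajectories split. The hierarchy enters only through two numbers: how many distinct outcome distributions there are, and how many outcomes each has. The same argument therefore applies to other known ways of tying state-action pairs together. It charges every split the full price $H$, so it does not give the variance-based rates available for tabular MDPs.

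# Appendices

## A Proof for Theorem 1

**Labels and outcomes.** Give two state-action pairs the same *label* $x$ if their actions agree and their states correspond under the bijections. There are at most $D=KM|\mathcal A|$ labels. Give the states of each subMDP distinct numbers in $\{1,\dots,M\}$, consistently with the bijections.

After each step, toss a coin, unseen by the agent, whose probability of heads is the reward just received. The value of a policy is then its expected number of heads. The *outcome* of the step is the coin together with the number of the next state in the current subMDP. It takes at most $2M$ values, and its law depends only on the model and the label. Write $p_x$ for this law in $\mathcal M$, and $p^t_x$ for this law in $\mathcal M^t$. Total variation distance is denoted by

$$d(p,q)=1-\sum_y\min\{p(y),q(y)\}.$$

### A.1 Each split costs at most $H$

Alongside real episode $t$, run an *imagined episode* of $\pi^t$ in $\mathcal M^t$, starting at $s_0$. While all their outcomes agree, the two episodes are in the same state and use the same label $x$. At such a step, the imagined episode copies the real outcome $y$ with probability $\min\{1,p^t_x(y)/p_x(y)\}$. Otherwise, it draws an outcome with probabilities proportional to $(p^t_x-p_x)_+$, and we say that the episodes *split*.

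Given both models and all earlier steps, the imagined outcome has law $p^t_x$, and the probability of a split is $d(p_x,p^t_x)$. After a split, the imagined episode continues independently in $\mathcal M^t$. The real process is unaffected.

Let $\mathcal F_t$ consist of the first $t-1$ real episodes and their coins. Given the observed episodes, the coins are independent of $(\mathcal M,\mathcal M^t)$. Posterior sampling therefore gives $(\mathcal M^t,\mathcal F_t)$ the same law as $(\mathcal M,\mathcal F_t)$. Running each model for one more episode under its own planned policy yields

$$(\mathcal M^t,\ \mathcal F_t,\ \text{imagined episode } t)\ \overset{\text{law}}{=}\ (\mathcal M,\ \mathcal F_t,\ \text{a fresh episode of }\tilde\pi\text{ in }\mathcal M).\tag{1}$$

In particular, the imagined episode has $\mathbb E[V^{\tilde\pi}(s_0)]$ heads in expectation. The two episodes have the same coins until they split. The imagined one gains at most one head at the split and, given everything up to that point, at most $H-1$ in expectation afterwards. Hence

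$$\mathbb E\big[V^{\tilde\pi}(s_0)-V^{\pi^t}(s_0)\big]\le H\,\Pr(\text{split in episode }t).\tag{2}$$

### A.2 Splits are unlikely at frequently visited labels

The *tally* of a label at a given moment is the vector $c$ in which $c_y$ counts how often that label has produced outcome $y$ so far. It includes the steps already taken in the current episode. For $n=\sum_yc_y$, define the multinomial probability

$$m_p(c)=\frac{n!}{\prod_yc_y!}\prod_yp(y)^{c_y}.$$

Call $c$ *rare for $p$* if $m_p(c)<\delta$, where $1/\delta=DT(\tau_{\max}T)^{2M}$.

**Lemma 1** *Fix $\mathcal M$ and run it for at most $T$ episodes. Actions may depend on $\mathcal M$, on the past, and on independent randomness. The probability that some label $x$ ever has a tally that is rare for $p_x$ is at most $1/T$.*

**Proof:** Each visit to $x$ has an outcome with law $p_x$ given the past. So the probability that $x$ is visited at least $n$ times, with first outcomes $y_1,\dots,y_n$, is at most $\prod_ip_x(y_i)$. Summing over the sequences with tally $c$, the probability that $x$ ever has tally $c$ is at most $m_{p_x}(c)$. There are at most $D$ labels. There are at most $(\tau_{\max}T)^{2M}$ tallies, since every entry is less than $\tau_{\max}T$. A union bound over the rare ones proves the claim. **q.e.d.**

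**Lemma 2** *If a tally $c$ of $n$ outcomes is rare for neither $p$ nor $q$, then $d(p,q)\le\sqrt{w/(n+1)}$, where $w=1+2\log(1/\delta)$.*

**Proof:** Write $d=d(p,q)$. Then

$$\delta^2\le m_p(c)\,m_q(c)\overset{(a)}{\le}\Big(\sum_y\sqrt{p(y)q(y)}\Big)^{2n}\overset{(b)}{\le}\big((1-d)(1+d)\big)^n\le e^{-nd^2}.$$

Here (a) holds because $\sqrt{m_p(c)m_q(c)}$ is one term in the multinomial expansion of $\big(\sum_y\sqrt{p(y)q(y)}\big)^n$. Inequality (b) is Cauchy–Schwarz, because $pq=\min\{p,q\}\max\{p,q\}$ and these two factors sum to $1-d$ and $1+d$. Thus $nd^2\le2\log(1/\delta)$, and adding $d^2\le1$ proves the claim. **q.e.d.**

Fix $t$. Lemma 1 applies to $\mathcal M$, for the record $\mathcal F_t$ followed by real episode $t$. By (1), it also applies to $\mathcal M^t$, for the record $\mathcal F_t$ followed by imagined episode $t$. **Until the split, these two records have the same tallies.**

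Consider a step $h$ of episode $t$ before which that episode has not split, and let $x$ be its label. Call the step *exceptional* if the tally of $x$ just before it is rare for $p_x$ or for $p^t_x$. This is determined by the two models and the earlier steps. By the two applications of Lemma 1, the episode contains an exceptional step with probability at most $2/T$.

Let $n_{th}$ be the number of real visits to $x$ before this step. If the step is not exceptional, Lemma 2 bounds its conditional probability of a split by $\sqrt{w/(n_{th}+1)}$. Writing $\tau_t$ for the duration of real episode $t$, and extending the sum to all of its steps, we obtain

$$\Pr(\text{split in episode }t)\le\frac2T+\mathbb E\sum_{h=1}^{\tau_t-1}\sqrt{\frac{w}{n_{th}+1}}.\tag{3}$$

### A.3 Summing over visits

Let $N_x$ be the number of real visits to $x$ in all $T$ episodes, so that $\mathbb E\sum_xN_x\le HT$. At the $j$-th visit to a label, $n_{th}+1=j$. By Cauchy–Schwarz,

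$$\mathbb E\sum_{t,h}\frac1{\sqrt{n_{th}+1}}=\mathbb E\sum_x\sum_{j=1}^{N_x}\frac1{\sqrt j}\le2\,\mathbb E\sum_x\sqrt{N_x}\le2\sqrt{DHT}.$$

Together with (2) and (3), this gives

$$\mathrm{BayesRegret}(\mathtt{PSRL},T)\le\mathbb E\big[V^*(s_0)-V^{\tilde\pi}(s_0)\big]\,T+2H+2H\sqrt{wDHT}.\tag{4}$$

It remains to simplify the constants. Every episode has a step and every subMDP has an exit, so $H,\tau_{\max},M\ge2$. Put $\ell=\log(|\mathcal A|K\tau_{\max}T)$. Since $eM^2\le4^M\le\tau_{\max}^{2M}$,

$$w=\log(eM^2)+2\log(|\mathcal A|KT)+4M\log(\tau_{\max}T)\le6M\ell.$$

Let $B=H^{3/2}M\sqrt{K|\mathcal A|T\ell}$. The last term of (4) is at most $\sqrt{24}\,B\le5B$. Also $2H\le B$, because $M\ge2$ and $H\ell\ge2\log2>1$. The learning term is therefore at most $6B$. **q.e.d.**

## B Necessity of the Conventions in Section 3

These examples are not used in the proof. Both have two actions, an exact planner, and the partition into single states, with $K=M=3$. Rewards are zero unless stated.

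**Horizon bounded only from $s_0$.** From $s_0$, the agent moves to a state $u$ with probability $1/T$, and otherwise terminates. At $u$, one action leads to a corridor of $T$ states that each pay 1, and the other terminates. The prior chooses the good action uniformly. From $s_0$ we have $\mathbb E[\tau]\le4$, and $\tau_{\max}=T+3$. The agent reaches $u$ in some episode with probability at least $1-1/e$, and its first choice there loses $T$ with probability $1/2$.

**Unknown bijections.** Let $T=2^m$. The agent descends a binary tree of depth $m$ by fair random transitions. At each leaf, one action leads to a state that pays 1 and then terminates, and the other action terminates at once. The good action is uniform and independent across leaves, so the leaves are equivalent through unknown bijections. Here $H=\tau_{\max}=m+3$. In expectation, the agent visits at least $(1-1/e)T$ distinct leaves, and it loses $1/2$ at each first visit.

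In both examples the Bayesian regret exceeds $T/4$, whereas the bound would be $\tilde O(\sqrt T)$.
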